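# Estimating the False Discovery Proportion for Matrix-Valued Data at a Rate Free of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Entrywise two-sample $t$-tests on matrix-valued data are dependent across both rows and columns. Han, Sarkar and Zhang (2021) approximated the false discovery proportion of these tests, with an error bound that contains the inverse square root of the sample size and the Euclidean norm of the signal. We show that neither term is needed. Consider $N$ tests at threshold $t$, with $s=o(N)$ false nulls, $h$ pervasive factors, and remaining eigenvalues at most $\kappa=o(N)$. We estimate the realized number of false discoveries with error $O_p(\sqrt{\kappa Nt}+st)$. This holds for every total sample size of at least $2h+7$, for signals of any magnitude, and without gaps between the leading eigenvalues. The rate is minimax when $Nt/\kappa\to\infty$ and $s\ge Nt\sqrt{\log(e/t)}$. A second method also removes the factors specific to each row and column. With about $\log^2N$ samples and signals that are sparse in every row and column, it attains a smaller minimax rate up to one logarithm.

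**Keywords:** matrix-valued data, false discovery proportion, double dependency, fixed sample size, minimax rate.

## 1 Introduction

Many experiments record a matrix for each subject, and two groups of subjects are then compared entry by entry. In the electroencephalography study analysed by Han, Sarkar and Zhang (2021), 122 subjects give rise to $64\times256$ two-sample $t$-tests, strongly correlated across electrodes and across time. Under such double dependency the false discovery proportion (FDP) can be far from its expectation, so one wants to estimate its realized value.

The standard tool is principal factor approximation. It was introduced by Fan, Han and Gu (2012) and extended to unknown covariance by Fan and Han (2017). Han, Sarkar and Zhang adapted it to matrix normal data through their noodle and sandwich methods. We refer throughout to their 2021 text, as HSZ; the journal version is Zhang, Han and Sarkar (2026). For $N=pq$ tests and group sizes $n$ and $m$, their Proposition 1 and Theorem 1 together give the error

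$$
O_p\Big(N^{\zeta}\big\{N^{-\delta/2}+h(n+m)^{-1/2}+N^{-1/2}\|\mu\|\big\}\Big), \tag{1}
$$

apart from a sum over the false nulls that is neglected on grounds of sparsity. Here $\mu$ is the vector of noncentrality parameters, and the number of rejections is at least of order $N^{1-\zeta}$. The $h$ leading eigenvalues of the correlation matrix have gaps of order $N$, and the remaining eigenvalues have Euclidean norm $O(N^{1-\delta})$.

This bound has two limitations. First, it requires $n+m\gg N^{2\zeta}$. Second, if the $s$ nonzero entries of $\mu$ have magnitude at least one, its last term is at least $N^{\zeta-1}s$. Since $1-\mathrm{FDP}=O_p(N^{\zeta-1}s)$, the bound can then vanish only when the FDP tends to one.

Related work does not remove these limitations. Wang and Fan (2017) allow weaker factors, and Fan, Ke, Sun and Zhou (2019) treat heavy tails and factor-adjusted statistics, but both let the sample size diverge. Harada (2026) obtains robustness to large signals, with theory for known loadings and scales. Zheng, Li, Jiang and Yu (2026) prove asymptotic FDP control for different tests, built from several data splits, when a positive fraction of the nulls is false. We know of no earlier rate for the realized FDP of $t$-tests under unknown strong dependence and a bounded sample size.

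We propose two new estimators for the same tests. The conditional noodle method replaces the braces in (1) by $\sqrt t\,N^{-\delta/2}+ts/N$, where $t$ is the $p$-value threshold, and this includes the contribution of the false nulls. The conditional sandwich method uses the Kronecker structure to reduce the first term further. Both replace plug-in loadings and variances by an exact conditional rejection probability.

Several ingredients are known. Multiplying a Rao–Blackwellized rejection probability by a weight in the style of Storey (2002) is the device of Luo, Fithian and Lei (2024), who estimate the false discovery rate of variable selection. Leek and Storey (2008) and Leek (2011) showed that the span of the factors across samples captures the dependence and can be estimated at a fixed sample size. We estimate this span by spherical principal components (Locantore et al., 1999; Marden, 1999). Our second method uses weights in the spirit of the diversified projections of Fan and Liao (2022). What is new is their combination, the error bounds that are uniform in the sample size, threshold and signal, and the lower bounds.

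Section 2 presents the methods and results, and the Appendix contains the proofs. The paper is theoretical and reports no numerical study.

## 2 Main Results

We use the following notation.

- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_{\min}$ is the smallest singular value.
- $P_S$ is the orthogonal projection onto a subspace $S$, and $Q_S=I-P_S$.
- $\omega_d$ is one coordinate of a uniform unit vector in $\mathbb R^d$, and $H_d(x)=\mathbb P(\omega_d\ge x)$. Its density on $(-1,1)$ is $\varphi_d(x)=c_d(1-x^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$.
- Limits are taken as $N\to\infty$. The numbers of factors $h,k_1,k_2\ge1$ and a constant $\tau_0>0$ are fixed. Everything else, including $n$, $m$ and $t$, may depend on $N$ unless stated otherwise. The constants $C,c>0$ do not depend on $N,n,m,t$.

### 2.1 Basic Setup

We observe independent $p\times q$ matrices $\mathbf Y_1,\dots,\mathbf Y_n\sim\mathcal{MN}(\boldsymbol\mu_y,\mathbf U,\mathbf V)$ and $\mathbf Z_1,\dots,\mathbf Z_m\sim\mathcal{MN}(\boldsymbol\mu_z,\mathbf U,\mathbf V)$. All parameters are unknown. The matrices $\mathbf U,\mathbf V$ have positive diagonals and may be singular. Their correlation matrices are $\Sigma_1,\Sigma_2$, and $\Sigma=\Sigma_2\otimes\Sigma_1$. Entries are indexed by $l=(i,j)$ and have standard deviation $\sigma_l$.

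Put $\nu=n+m-2$. An orthogonal transformation of the sample produces

$$
\mathbf G_0=\sqrt{nm/(n+m)}\,(\overline{\mathbf Y}-\overline{\mathbf Z})
$$

and $\nu$ within-group contrasts $\mathbf G_1,\dots,\mathbf G_\nu$. These matrices are independent with covariances $\mathbf U,\mathbf V$, and the contrasts have mean zero. Let

$$
\mu_l=\mathbb EG_{0,l}/\sigma_l,\qquad s=\#\{l:\mu_l\ne0\},\qquad s_*=\sum_l\min(1,|\mu_l|).
$$

Note that $s_*\le\min(s,\sqrt N\|\mu\|)$.

Write $y^{(l)}=(G_{0,l},\dots,G_{\nu,l})^T$. Coordinates are numbered from zero, $e_0$ is the first basis vector, and a subscript such as $1{:}\nu$ selects coordinates or rows. The two-sided pooled $t$-test rejects $\mu_l=0$ at level $t\in(0,1)$ exactly when

$$
y^{(l)}\in\mathcal C_t=\{y:|y_0|\ge b\|y\|\},\qquad\text{where }2H_{\nu+1}(b)=t .
$$

Let $R(t)$ and $V(t)$ count the rejections and the false rejections, so that $\mathrm{FDP}(t)=V(t)/\{R(t)\vee1\}$. An estimator $\widehat V$ gives $\widehat{\mathrm{FDP}}=\widehat V/(R\vee1)$.

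For $\gamma\in(0,1]$ and $\kappa\ge1$, let $\mathcal K_N(h,\gamma,\kappa)$ be the set of $N\times N$ correlation matrices of the form

$$
FF^T+\Psi,\qquad F^TF\succeq\gamma NI_h,\qquad 0\preceq\Psi\preceq\kappa I,\qquad \tau_l^2:=\Psi_{ll}\ge\tau_0^2 . \tag{2}
$$

The hypotheses of Theorem 1 of HSZ imply (2), with $F$ formed from the leading principal components. Their eigengaps force $h$ to be bounded and give $\gamma\asymp1$. Their bound on $a_l=1/\tau_l$ gives $\tau_0$, and their tail condition gives $\kappa=O(N^{1-\delta})$.

### 2.2 Conditional Noodle Method

If $\Sigma$ satisfies (2) and $f_l^T$ is the $l$th row of $F$, then

$$
y^{(l)}/\sigma_l=\mu_le_0+Wf_l+\tau_l\varepsilon_l . \tag{3}
$$

Here $W$ is a $(\nu+1)\times h$ standard Gaussian matrix, independent of the vectors $\varepsilon_l\sim\mathcal N(0,I)$. With $\varepsilon$ denoting a standard Gaussian vector, define

$$
\pi_t(v,\tau)=\mathbb P(v+\tau\varepsilon\in\mathcal C_t),\qquad V_A(t)=\sum_l\pi_t(Wf_l,\tau_l).
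$$

This is the principal factor approximation, except that it conditions on the factors in the denominators of the $t$-statistics as well as in their numerators.

**Proposition 1.** *If $\Sigma\in\mathcal K_N(h,\gamma,\kappa)$, then $V(t)-V_A(t)=O_p(\sqrt{\kappa Nt}+st)$.*

When $\nu$ is bounded, the $f_l$ cannot in general be estimated consistently. However, only the column space of $W$ is needed. For a subspace $S$ of codimension $d$ with $e_0\notin S$, put

$$
\alpha=e_0^TP_Sy,\qquad \varrho=\|Q_Se_0\|\,\|Q_Sy\|,\qquad u=(y_0-\alpha)/\varrho,
$$

$$
\Pi_t(S,y;r)=H_d\Big(\frac{br-\alpha}{\varrho}\Big)+H_d\Big(\frac{br+\alpha}{\varrho}\Big).
$$

If $y\sim\mathcal N(v,\tau^2I)$ with $v\in S$, then $u$ is distributed as $\omega_d$ and is independent of $(P_Sy,\|Q_Sy\|)$. Hence, whenever $r>0$ is a function of $\|y\|$,

$$
\Pi_t(S,y;r)=\mathbb P\big(|y_0|\ge br\,\big|\,P_Sy,\|Q_Sy\|\big). \tag{4}
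$$

To limit the contribution of the false nulls, we use

$$
g_t(S,y)=\Pi_t(S,y;\|y\|)\,\psi(u),\qquad \psi(u)=\frac{(1-du^2)_+}{\mathbb E(1-d\omega_d^2)_+}.
$$

The denominator of $\psi$ is bounded below because $\varphi_d\le C\sqrt d$. Thus $g_t$ is bounded, invariant to the scale of $y$, and exactly unbiased for $\pi_t(v,\tau)$ when $v\in S$.

To estimate the column space of $W$, form

$$
M_I=\frac1N\sum_l\frac{y^{(l)}_Iy_I^{(l)T}}{\|y_I^{(l)}\|^2}\qquad\text{for } I=1{:}\nu\ \text{ and }\ I=0{:}h .
$$

Let $\widehat S_0\subset\mathbb R^\nu$ be spanned by the $h$ leading eigenvectors of $M_{1:\nu}$. Let $(1,-\widehat\vartheta)$ be an eigenvector for the smallest eigenvalue of $M_{0:h}$. Define

$$
\widehat S=\{(\widehat\vartheta^Tv_{1:h},\,v):v\in\widehat S_0\},\qquad \widehat V_1(t)=\sum_lg_t(\widehat S,y^{(l)}).
$$

Any quantity that is undefined, for example because eigenvalues tie, is set to zero.

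**Theorem 1.** *Suppose that $\Sigma\in\mathcal K_N(h,\gamma,\kappa)$, $n+m\ge2h+7$, and $\sqrt{\kappa N}+s_*=o(\gamma N)$. For every sequence $t\in(0,1)$,*

$$
\widehat V_1(t)-V_A(t)=O_p\Big(\frac{\sqrt{\kappa Nt}+s_*t}{\gamma}\Big),\qquad
\widehat V_1(t)-V(t)=O_p\Big(\frac{\sqrt{\kappa Nt}+st}{\gamma}\Big).
$$

*Both bounds hold simultaneously for all $t\in[\kappa/N,1)$ if $\sqrt{\kappa Nt}$ is multiplied by $\log^{3/2}N$.*

Whenever the hypotheses of Theorem 1 of HSZ hold and (1) tends to zero, our conditions hold as well. We then obtain

$$
\frac{|\widehat V_1-V_A|}{R}=O_p\Big(N^\zeta\Big\{\sqrt t\,N^{-\delta/2}+\frac{ts_*}{N}\Big\}\Big),\qquad
|\widehat{\mathrm{FDP}}_1-\mathrm{FDP}|=O_p\Big(N^\zeta\Big\{\sqrt t\,N^{-\delta/2}+\frac{ts}{N}\Big\}\Big).
$$

The sample size has disappeared, and $s_*/N\le N^{-1/2}\|\mu\|$.

The factors of $t$ matter, because $R(t)$ itself estimates $V(t)$ to within $s$. For fixed $\gamma$ and $Nt=O_p(R)$, the FDP error is $O_p(\sqrt{\kappa/R}+s/N)$, which can vanish without the FDP tending to one. The simultaneous bound permits a data-dependent threshold.

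The proof does not use the Kronecker structure, so it also covers Gaussian vector data. Moreover, $h$ can be estimated. If $\gamma$ is fixed and $\kappa\log^2N=o(N)$, count the eigenvalues of $M_{1:\nu}$ that exceed the smallest by more than $1/\log N$. By Step 1 of the proof and Weyl's inequality, this count equals $h$ with probability tending to one.

### 2.3 Conditional Sandwich Method

Suppose now that $\Sigma_1=F_1F_1^T+\Psi_1\in\mathcal K_p(k_1,\gamma,\kappa_1)$ and $\Sigma_2=F_2F_2^T+\Psi_2\in\mathcal K_q(k_2,\gamma,\kappa_2)$, with $\gamma$ fixed. Then

$$
\Sigma=F_2F_2^T\otimes F_1F_1^T+\Psi_2\otimes F_1F_1^T+F_2F_2^T\otimes\Psi_1+\Psi_2\otimes\Psi_1 .
$$

Theorem 1 applies with $h=k_1k_2$ and $\kappa=p\kappa_2+q\kappa_1$. This large value of $\kappa$ comes from the two middle terms, which represent factors specific to each column and row. The sandwich decomposition in HSZ omits these terms. We condition on them, which replaces $\kappa$ by $\kappa_1\kappa_2$.

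Let $\nu_1=\lfloor\nu/2\rfloor$, and call $\{\mathbf G_a:a>\nu_1\}$ the pilot sample. The tests themselves still use all the data. From the pilot sample, compute the following.

- The root mean square $\widetilde\sigma_{ij}$ of each entry, and $\check\sigma_{ij}=\widetilde\sigma_{i1}\widetilde\sigma_{1j}/\widetilde\sigma_{11}$.
- The average $\widetilde\Sigma_1$ of the $q$ uncentered sample correlation matrices of the columns, and its analogue $\widetilde\Sigma_2$ for the rows.
- The matrix $\Gamma_1$ of the $k_1$ leading unit eigenvectors of $\widetilde\Sigma_1$ divided by $\sqrt p$, and its analogue $\Gamma_2$.

For $0\le a\le\nu_1$, set $\mathbf X_a=(G_{a,l}/\check\sigma_l)$. Let $\overline{\mathbf X}_0$ be $\mathbf X_0$ with its entries clipped to $[-2\sqrt{\log N},2\sqrt{\log N}]$. Entry $l=(i,j)$ is assigned the $k=k_1+k_2+k_1k_2$ regressors

$$
x_l(\mathbf X)=\big(\Gamma_1^T\mathbf Xe_j,\ \Gamma_2^T\mathbf X^Te_i,\ \mathrm{vec}(\Gamma_1^T\mathbf X\Gamma_2)\big).
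$$

Let $S_l\subset\mathbb R^{\nu_1+1}$ be the column space of the design with rows $x_l(\overline{\mathbf X}_0),x_l(\mathbf X_1),\dots,x_l(\mathbf X_{\nu_1})$. Put $z^{(l)}=(\overline X_{0,l},X_{1,l},\dots,X_{\nu_1,l})^T$, and define

$$
r_l^2=\|z^{(l)}\|^2+(\nu-\nu_1)\widetilde\sigma_l^2/\check\sigma_l^2,\qquad
\widehat V_2(t)=\sum_l\Pi_t(S_l,z^{(l)};r_l).
$$

The oracle version $V^\circ(t)$ is obtained by using the signal-free matrix $\mathbf X_0^\circ=((G_{0,l}-\mathbb EG_{0,l})/\check\sigma_l)$ in place of $\overline{\mathbf X}_0$.

**Proposition 2.** *In the setting of this subsection, suppose that $\kappa_1=o(p)$, $\kappa_2=o(q)$ and $\nu\ge\log^2N$. Then $V(t)-V^\circ(t)=O_p(\sqrt{\kappa_1\kappa_2Nt}+st)$.*

**Theorem 2.** *Assume the conditions of Proposition 2. Suppose also that $t\ge1/N$, and that the largest fraction of false nulls in any row or column is $O(1/\log N)$. Then, for signals of any magnitude,*

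$$
\widehat V_2(t)-V(t)=O_p\big(\sqrt{\kappa_1\kappa_2Nt}+st\log N\big).
$$

When $\kappa_1$ and $\kappa_2$ are bounded, the first term is of the order expected for independent tests. Theorem 2 needs three conditions absent from Theorem 2 of HSZ: the bound $\nu\ge\log^2N$, sparsity within rows and columns, and the lower bound $\tau_0$ for each Kronecker factor separately. Our Theorem 1 needs none of them.

For example, let $p=q$, $\kappa_1,\kappa_2=O(1)$ and $R\asymp Nt\asymp s\asymp N^{3/4}$, with signals of magnitude at least one. Then (1) diverges for every sample size. Theorem 1 gives FDP error $O_p(N^{-1/8})$ with a bounded sample size, and Theorem 2, under its conditions, gives $O_p(N^{-1/4}\log N)$.

### 2.4 Lower Bounds

**Theorem 3.** *Let $\tau_0^2\le1/2$, $Nt/\kappa\to\infty$ and $Nt\sqrt{\log(e/t)}\le s\le N$. For all large $N$,*

$$
\inf_{\widehat V}\ \sup\ \mathbb P\Big\{|\widehat V-V(t)|\ge c\big(\sqrt{\kappa Nt}+st\big)\Big\}\ge c .
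$$

*The infimum is over all estimators. The supremum is over matrix normal models with at most $s$ false nulls, in either of the following settings.*

*(a) $\Sigma\in\mathcal K_N(h,\gamma,\kappa)$, where $\gamma\le1/(8h)$, $\kappa\ge\min(p,q)$ and $\nu\ge2$.*

*(b) $\Sigma_1\in\mathcal K_p(k_1,\gamma,\kappa_1)$ and $\Sigma_2\in\mathcal K_q(k_2,\gamma,\kappa_2)$, and each row and column has a fraction at most $3/\log N$ of false nulls. Here $\kappa=\kappa_1\kappa_2$, $\gamma\le1/\{8\max(k_1,k_2)\}$, $s\le N/\log N$ and $\min(\nu,p/\kappa_1,q/\kappa_2)\ge\log^2N$.*

*In (b), the bound holds even if $\mathbf U$ and $\mathbf V$ are known.*

Thus, in this range and for fixed $\gamma$, Theorem 1 is rate optimal at every sample size it covers. Theorem 2 is optimal up to the logarithm in its second term. The least favourable models contain perfectly correlated blocks. We do not claim optimality for smaller $s$ or for $\gamma\to0$.

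## 3 Appendix

We use the Davis–Kahan theorem in the form of Yu, Wang and Samworth (2015, Theorem 2). If $P,P'$ project onto the $h$ leading eigenvectors of symmetric matrices $A,A'$, then

$$
\|P-P'\|_F\le2^{3/2}\|A-A'\|_F\big/\{\lambda_h(A)-\lambda_{h+1}(A)\}. \tag{5}
$$

The first lemma is a known form of Gebelein's inequality; compare Veraar (2009).

**Lemma 1.** *Let $\varepsilon_1,\dots,\varepsilon_N$ be jointly normal standard Gaussian vectors with $\mathrm{cov}(\varepsilon_l,\varepsilon_{l'})=\rho_{ll'}I$. For square integrable $\phi_l$,*

$$
\mathrm{var}\sum_l\phi_l(\varepsilon_l)\le\|\rho\|\sum_l\mathrm{var}\,\phi_l(\varepsilon_l).
$$

*Proof.* Expand each $\phi_l$ in orthonormal Hermite polynomials, and let $a_\beta\in\mathbb R^N$ collect the coefficients of multi-index $\beta$. The variance is $\sum_{\beta\ne0}a_\beta^T\rho^{\circ|\beta|}a_\beta$, where $\circ$ denotes the Hadamard product. By the Schur product theorem, $\|\rho\|I-\rho^{\circ j}=(\|\rho\|I-\rho)\circ\rho^{\circ(j-1)}\succeq0$ for $j\ge1$. ∎

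In model (3), $\|\rho\|\le\kappa/\tau_0^2$.

**Lemma 2.** *Uniformly in $d\ge3$ and $0\le x<1$, we have $H_d(x)\asymp(1-x^2)^{(d-1)/2}/(1+x\sqrt d)$. In particular,*

$$
t\asymp\frac{(1-b^2)^{\nu/2}}{1+b\sqrt\nu},\qquad \nu b^2\le C\log(e/t). \tag{6}
$$

*Proof.* Direct integration gives $H_d(x)\,\mathbb E(\omega_d\mid\omega_d\ge x)=c_d(1-x^2)^{(d-1)/2}/(d-1)$. The conditional mean is at least $\max(x,\mathbb E|\omega_d|)$. It is at most $x+\mathbb E|\omega_d|$, since a log-concave density has nonincreasing mean residual life. Finally, $\mathbb E|\omega_d|\asymp d^{-1/2}$. ∎

**Lemma 3.** *If $z\sim\mathcal N(v,\tau^2I_D)$, then $\mathbb E(zz^T/\|z\|^2)=aI+\beta vv^T$ for scalars $a$ and $\beta\ge\{\|v\|^2+(D+4)\tau^2\}^{-1}$.*

*Proof.* By scaling, take $\tau=1$. Writing $\|z\|^{-2}=\frac12\int_0^\infty e^{-x\|z\|^2/2}dx$ and completing the square shows that the expectation equals

$$
\frac12\int_0^\infty(1+x)^{-D/2}e^{-x\|v\|^2/(2+2x)}\Big\{\frac I{1+x}+\frac{vv^T}{(1+x)^2}\Big\}dx .
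$$

Since $1+x\le e^x$, the coefficient of $vv^T$ is at least $\frac12\int_0^\infty e^{-x(D+4+\|v\|^2)/2}dx$. ∎

In the next two lemmas, $\nu\ge2h+5$, $d=\nu+1-h$, and constants may depend on $K\ge1$. Let $\mathcal W_K$ be the set of $(\nu+1)\times h$ matrices such that $\|W_{0:h}\|\le K$, $\sigma_{\min}(W_{1:h})\ge1/K$, and all singular values of $W_{1:\nu}$ lie within $K$ of $\sqrt\nu$. On this set,

$$
\sigma_{\min}(W_{1:\nu})\ge\ell_\nu:=\max(\sqrt\nu-K,1/K)\ge c\sqrt\nu .
$$

**Lemma 4.** *Let $W\in\mathcal W_K$ have column space $S$. For all $t\in(0,1)$, $v\in S$, $\tau>0$ and $a\in\mathbb R$:*

*(a) $\pi_t(v,\tau)\le Ct$.*

*(b) $|\mathbb Eg_t(S,v+ae_0+\tau\varepsilon)-\pi_t(v,\tau)|\le Ct\min(1,|a|/\tau)$.*

*(c) If $\|f\|\le1$, $\|\Delta\|\le1$ and $\tau\ge\tau_0$, then $|\pi_t(Wf+e_0\Delta^Tf,\tau)-\pi_t(Wf,\tau)|\le Ct\|\Delta\|$.*

*Proof.* (a) Write $v=Wf$, and let $\xi\sim\mathcal N(0,I_{\nu+1})$ be independent of $\varepsilon$. Since $\|f\|\xi+\tau\varepsilon$ is spherical, $\mathbb E\pi_t(\|f\|\xi,\tau)=t$.

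The probability $\pi_t(v,\tau)$ depends on $v$ only through $|v_0|$ and $\|v_{1:\nu}\|$. By stochastic monotonicity of noncentral chi-squared laws, it increases in the first and decreases in the second. As $|v_0|\le K\|f\|$ and $\|v_{1:\nu}\|\ge\ell_\nu\|f\|$,

$$
t\ge\pi_t(v,\tau)\,\mathbb P(|\xi_0|\ge K)\,\mathbb P(\chi_\nu\le\ell_\nu).
$$

The last probability is positive for each $\nu$ and has a positive limit by the central limit theorem. This proves (a).

(b) Put $v'=v+aP_Se_0\in S$ and $\lambda=a\|Q_Se_0\|/\tau$. At $y=v'+\tau\varepsilon$, the likelihood ratio of $\mathcal N(v+ae_0,\tau^2I)$ to $\mathcal N(v',\tau^2I)$ is

$$
\exp(\lambda u\|Q_S\varepsilon\|-\lambda^2/2)\le\exp(u^2\|Q_S\varepsilon\|^2/2).
$$

Where $\psi(u)>0$, we have $u^2\le1/d$. Using the independence of $u$, then (4), then (a), we get

$$
\begin{aligned}
\mathbb Eg_t(S,v+ae_0+\tau\varepsilon)
&\le\mathbb E\big[\Pi_t(S,y;\|y\|)\,e^{\|Q_S\varepsilon\|^2/(2d)}\big]
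\le\mathbb E\big[1_{\mathcal C_t}(y)\,e^{\|\varepsilon\|^2/(2d)}\big]\\
&=(1-1/d)^{-(\nu+1)/2}\,\pi_t\big(v',\tau(1-1/d)^{-1/2}\big)\le Ct .
\end{aligned} \tag{7}
$$

This proves (b) for $|a|\ge\tau$.

For smaller shifts we use convexity. Let $\phi\ge0$ and $0\le\beta\le C$, and suppose that $J(x)=\mathbb E\phi(v+x\beta\tau e_0+\tau\varepsilon)$ is at most $Ct$ on $[-2,2]$. The function

$$
e^{\beta^2x^2/2}J(x)=\mathbb E\big[\phi(v+\tau\varepsilon)e^{\beta x\varepsilon_0}\big]
$$

is convex and lies in $[0,Ct]$ there, so it is $Ct$-Lipschitz on $[-1,1]$. Hence $|J(x)-J(0)|\le Ct|x|$ for $|x|\le1$. Taking $\phi=g_t(S,\cdot)$ and $\beta=1$, and using (7), completes (b).

(c) We may assume $f\neq0$. Apply the same argument with $\phi=1_{\mathcal C_t}$, $v=Wf$ and $\beta=\|f\|/\tau$. The bound on $[-2,2]$ follows from (a), because $W+xe_0f^T/\|f\|\in\mathcal W_{K+2}$. Now take $x=\Delta^Tf/\|f\|$. ∎

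**Lemma 5.** *Let $S,S'$ be $h$-dimensional subspaces such that $\|Q_Se_0\|^{-2}$ and $\|Q_{S'}e_0\|^{-2}$ are at most $1+K/\nu$. Put $D=\|P_S-P_{S'}\|+\sqrt\nu\,\|(P_S-P_{S'})e_0\|$. For all $t$ and all $y\notin S$,*

$$
|g_t(S,y)-g_t(S',y)|\le C\sqrt t\,D\,\|y\|/\|Q_Sy\| .
$$

*Proof.* Take $\|y\|=1$, and set $\Lambda=\min\{1,(1-b^2)(1+K/\nu)\}$. Let $\mathcal I=[\sqrt{1-\Lambda},\infty)$ if $\Lambda<1$, and $\mathcal I=\mathbb R$ otherwise.

We first show that $x=(b\pm\alpha)/\varrho$ lies in $\mathcal I$. If $\Lambda<1$, then $b>\|P_Se_0\|\ge|\alpha|$, so $x>0$. By Cauchy–Schwarz,

$$
b\le\|P_Se_0\|\|P_Sy\|+x\|Q_Se_0\|\|Q_Sy\|\le(\|P_Se_0\|^2+x^2\|Q_Se_0\|^2)^{1/2}.
$$

This rearranges to $(1-x^2)\|Q_Se_0\|^2\le1-b^2$, so $1-x^2\le\Lambda$. The same holds for $S'$.

Let $a=1/(16h+40)$. The assumption $\nu\ge2h+5$ gives $(d-3)/2\ge\nu(1/4+2a)$. Also, $1+|x|\sqrt\nu\le C(1-x^2)^{-a\nu}$ for $|x|<1$. Therefore Lemma 2 gives, for $x\in\mathcal I$,

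$$
H_d(x)+(d^{-1/2}+|x|)\varphi_d(x)\le C\Lambda^{\nu(1/4+a)}\le C(1-b^2)^{\nu(1/4+a)}\le C\sqrt t . \tag{8}
$$

With $y_0$ fixed, regard $g_t$ as a function of $(\alpha,\varrho)$ on the convex set $\{\varrho>0,\ (b\pm\alpha)/\varrho\in\mathcal I\}$. Since $|\psi'(u)|\le C\sqrt d$ and $|u\psi'(u)|\le C$, (8) yields

$$
g_t\le C\sqrt t,\qquad|\partial_\alpha g_t|\le C\sqrt{t\nu}/\varrho,\qquad|\partial_\varrho g_t|\le C\sqrt t/\varrho .
$$

The values for the two subspaces satisfy $|\alpha-\alpha'|\le D/\sqrt\nu$ and $|\varrho-\varrho'|\le2D$. If $4D\le\varrho$, integrate along the segment joining them. Otherwise, use $g_t\le C\sqrt t$. In both cases the difference is at most $C\sqrt tD/\varrho$, and $\varrho\ge c\|Q_Sy\|$. ∎

**Proof of Proposition 1:**

We have $\mathbb E\{V(t)\mid W\}=\sum_{\mu_l=0}\pi_t(Wf_l,\tau_l)$ and $\mathbb E\pi_t(Wf_l,\tau_l)=t$. Thus $V_A-\mathbb E(V\mid W)$ is nonnegative with mean $st$. Lemma 1 gives $\mathbb E\,\mathrm{var}(V\mid W)\le C\kappa Nt$. Markov's inequality finishes the proof. ∎

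**Proof of Theorem 1:**

Since $\mathbb E\|W_{1:\nu}^TW_{1:\nu}-\nu I\|_F^2=\nu h(h+1)$, we have $\mathbb P(W\in\mathcal W_K)\to1$ as $K\to\infty$, uniformly in $\nu$. Fix $K$ and work on this event. Each use of Markov's inequality below discards an event of arbitrarily small probability, at the price of a larger $C$. Put $\eta=\gamma^{-1}\sqrt{\kappa/N}=o(1)$.

*Step 1: the contrasts.* Let $S_0$ be the column space of $W_{1:\nu}$. By Lemma 3,

$$
\mathbb E(M_{1:\nu}\mid W)=aI+W_{1:\nu}BW_{1:\nu}^T,\qquad B\succeq(c\gamma/\nu)I .
$$

The leading eigenspace of this matrix is $S_0$, with gap at least $c\gamma$. The summands of $M_I$ have Frobenius norm one. Applying Lemma 1 entrywise therefore gives, for both choices of $I$,

$$
\mathbb E\big(\|M_I-\mathbb E(M_I\mid W)\|_F^2\,\big|\,W\big)\le C\kappa/N . \tag{9}
$$

By (5), the matrix $E=P_{\widehat S_0}-P_{S_0}$ satisfies $\|E\|_F\le C\eta$.

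Let $J$ embed $\mathbb R^h$ as the first $h$ coordinates of $\mathbb R^\nu$. The unconditional law of $E$ is invariant under permutations of the contrasts. Hence $\mathbb E(\|EJ\|_F^2/\|E\|_F^2)\le h/\nu$, with $0/0=0$. Thus

$$
\|EJ\|\le\frac{C\eta}{\sqrt\nu},\qquad\text{and also}\qquad \|P_{S_0}J\|\le\frac{\|W_{1:h}\|}{\sigma_{\min}(W_{1:\nu})}\le\frac C{\sqrt\nu}. \tag{10}
$$

*Step 2: the mean difference.* If $\mu$ were zero, Lemma 3 would give $\mathbb E(M_{0:h}\mid W)=a'I+W_{0:h}B'W_{0:h}^T$ with $B'\succeq c\gamma I$. The smallest eigenvalue of this matrix has gap at least $c\gamma$. Its eigenvector is $(1,-\vartheta)$, where $\vartheta^TW_{1:h}$ equals row zero of $W$. In particular, $\|\vartheta\|\le K^2$.

The shift $\mu_l$ changes the conditional law of $y^{(l)}$ by at most $C\min(1,|\mu_l|)$ in total variation. The signals therefore change $\mathbb E(M_{0:h}\mid W)$ by at most $Cs_*/N=o(\gamma)$ in Frobenius norm. So the actual conditional mean still has gap at least $c\gamma$, and its last eigenvector $(1,-\vartheta^*)$ is a function of $W$. By (5) and (9),

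$$
\|\vartheta^*-\vartheta\|\le Cs_*/(\gamma N),\qquad\|\widehat\vartheta-\vartheta^*\|\le C\eta . \tag{11}
$$

Put $\Delta=W_{1:h}^T(\vartheta^*-\vartheta)$ and $W^*=W+e_0\Delta^T$. For large $N$, $W^*\in\mathcal W_{K+1}$. Its column space is $S^*=\{(\vartheta^{*T}v_{1:h},v):v\in S_0\}$. Define $V^*(t)=\sum_lg_t(S^*,y^{(l)})$.

*Step 3: comparing $\widehat V_1$ with $V^*$.* For $\theta\in S_0$ and $w=(1,-\theta)$, the subspace $S=\{(\theta^Tv,v):v\in S_0\}$ satisfies

$$
P_S=\mathrm{diag}(1,P_{S_0})-ww^T/\|w\|^2,\qquad\|Q_Se_0\|^{-2}=1+\|\theta\|^2 .
$$

The space $S^*$ has this form with $\theta^*=P_{S_0}J\vartheta^*$. The space $\widehat S$ has it with $\widehat S_0$ and $\widehat\theta=P_{\widehat S_0}J\widehat\vartheta$. By (10) and (11), $\|\theta^*\|\le C/\sqrt\nu$ and $\|\widehat\theta-\theta^*\|\le C\eta/\sqrt\nu$. Since $ww^T/\|w\|^2$ is Lipschitz in $\theta$, Lemma 5 applies with $S=S^*$, $S'=\widehat S$ and $D\le C\eta$.

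Write

$$
y=y^{(l)}/\sigma_l=W^*f_l+(\mu_l-\Delta^Tf_l)e_0+\tau_l\varepsilon_l . \tag{12}
$$

Applying $Q_{S^*}$ shows that $|\mu_l-\Delta^Tf_l|\le C(\|Q_{S^*}y\|+\|\varepsilon_l\|)$. Hence $\|y\|\le C(\|Q_{S^*}y\|+\sqrt\nu+\|\varepsilon_l\|)$. Comparison with a central chi-squared law gives $\mathbb E(\|Q_{S^*}y\|^{-2}\mid W)\le\tau_0^{-2}/(d-2)$. By Cauchy–Schwarz, $\mathbb E(\|y\|/\|Q_{S^*}y\|\mid W)\le C$. Summing the bound of Lemma 5 gives, simultaneously for all $t$,

$$
|\widehat V_1(t)-V^*(t)|\le CN\eta\sqrt t=C\gamma^{-1}\sqrt{\kappa Nt}. \tag{13}
$$

*Step 4: comparing $V^*$ with $V_A$.* Given $W$, the space $S^*$ is fixed. Apply Lemma 4(b) to (12), and then Lemma 4(c). For all $t$,

$$
|\mathbb E\{V^*(t)\mid W\}-V_A(t)|\le Ct(s_*+N\|\Delta\|)\le Cts_*/\gamma . \tag{14}
$$

Since $0\le g_t\le C$, Lemma 1 and (7) give $\mathrm{var}\{V^*(t)\mid W\}\le C\kappa Nt$. Together with (13) and (14), this proves the first bound. Proposition 1 then gives the second.

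*Step 5: uniformity in $t$.* Bounds (13) and (14) hold for all $t$. So does $|V_A-\mathbb E(V\mid W)|\le Cst$, by Lemma 4(a). It remains to control $A(t)-a(t)$, where $A$ is $V$ or $V^*$ and $a(t)=\mathbb E\{A(t)\mid W\}\le CNt$.

Condition on $W$. The summands of $A$ are bounded and nondecreasing in $t$, and $a$ is continuous. Lemma 1 gives $\mathrm{var}\{A(t)-A(t')\}\le C\kappa|a(t)-a(t')|$. Put

$$
t_j=\inf\{t:a(t)\ge j\kappa\}\wedge1,\qquad D_j=A(t_j)-a(t_j),
$$

with $D_0=0$. Then $\mathbb E(D_j-D_i)^2\le C\kappa^2|j-i|$.

For $j\le2^k$, the interval $(0,j]$ is a union of at most $k+1$ dyadic intervals. Cauchy–Schwarz therefore gives $\mathbb E\max_{j\le2^k}D_j^2\le C(k+1)^22^k\kappa^2$. Dividing by $2^k$ and summing over $k\le C\log N$ yields

$$
\mathbb E\max_{j\ge1}D_j^2/j\le C\kappa^2\log^3N .
$$

On $[t_j,t_{j+1}]$, monotonicity gives $|A-a|\le|D_j|+|D_{j+1}|+\kappa$. Thus $|A(t)-a(t)|\le C\sqrt{\kappa(Nt+\kappa)}\log^{3/2}N$ for all $t$, which proves the last assertion. ∎

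**Proof of Proposition 2:**

*Step 1: the pilot sample.* Chi-squared tail bounds give $\max_l|\widetilde\sigma_l/\sigma_l-1|=o_p(1)$. Also, $\sigma_{ij}=\sigma_{i1}\sigma_{1j}/\sigma_{11}$. Hence, given the pilot sample, $\mathbf X_0^\circ,\mathbf X_1,\dots,\mathbf X_{\nu_1}$ are independent $\mathcal{MN}(0,D_1\Sigma_1D_1,D_2\Sigma_2D_2)$ matrices. Here $D_1,D_2$ are diagonal and within $o_p(1)$ of the identity in operator norm.

A Gaussian sample correlation has mean squared error $O(1/\nu)$, uniformly in the true correlation. Thus $\mathbb E\|\widetilde\Sigma_1-\Sigma_1\|_F^2\le Cp^2/\nu$. By Weyl's inequality,

$$
\lambda_{k_1}(\widetilde\Sigma_1)\ge\gamma p-o_p(p),\qquad\lambda_{k_1+1}(\widetilde\Sigma_1)=o_p(p).
$$

Because $\widetilde\Sigma_1$ has unit diagonal, each row of $\Gamma_1$ has squared norm at most $1/\{p\lambda_{k_1}(\widetilde\Sigma_1)\}$.

For the projection $Q=I-p\Gamma_1\Gamma_1^T$, we have $\|QF_1\|^2\le\|Q\Sigma_1Q\|=o_p(p)$. Together with $\gamma pI\preceq F_1^TF_1\preceq pI$, this shows that with probability tending to one,

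$$
\max_i\|\Gamma_1^Te_i\|\le C/p,\qquad\sigma_{\min}(\Gamma_1^TD_1F_1)\ge\sqrt\gamma/2 . \tag{15}
$$

Let $\mathcal E$ be the pilot event on which (15) and its analogue for $\Gamma_2$ hold, and on which $D_1$, $D_2$ and all ratios $\widetilde\sigma_l/\sigma_l$ are within $1/100$ of one. Then $\mathbb P(\mathcal E)\to1$. Condition on a pilot sample in $\mathcal E$.

*Step 2: conditional covariances.* Write $\xi=D_1F_1w+\epsilon$, where $w\sim\mathcal N(0,I)$ and $\epsilon\sim\mathcal N(0,D_1\Psi_1D_1)$ are independent. Then

$$
(\xi_i,\Gamma_1^T\xi)=(\epsilon_i+e_i^TD_1F_1w,\ \Gamma_1^TD_1F_1w)+(0,\Gamma_1^T\epsilon).
$$

By (15), the first vector is a linear image of $(\epsilon_i,w)$ under a bounded map with bounded inverse. The second has covariance of norm $O(\kappa_1/p)=o(1)$. Hence the covariance of $(\xi_i,\Gamma_1^T\xi)$ has its eigenvalues in $[c,C]$.

Write $\mathbb E(\xi\mid\Gamma_1^T\xi)=B_1\Gamma_1^T\xi$ and $\Omega_1=\mathrm{cov}(\xi\mid\Gamma_1^T\xi)$. The preceding bound gives $(\Omega_1)_{ii}\ge c$.

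For $B=D_1F_1(\Gamma_1^TD_1F_1)^{-1}$, we have $\|B\Gamma_1^T\|\le C$ and $\xi-B\Gamma_1^T\xi=(I-B\Gamma_1^T)\epsilon$. The conditional mean is the best predictor, so $\|\Omega_1\|\le C\kappa_1$. Define $B_2$ and $\Omega_2$ in the same way.

*Step 3: the variance bound.* For each $\mathbf X$ among $\mathbf X_0^\circ,\mathbf X_1,\dots,\mathbf X_{\nu_1}$, let

$$
\mathbf E=(I-B_1\Gamma_1^T)\,\mathbf X\,(I-B_2\Gamma_2^T)^T\sim\mathcal{MN}(0,\Omega_1,\Omega_2).
$$

This matrix is uncorrelated with, and so independent of, $(\Gamma_1^T\mathbf X,\mathbf X\Gamma_2)$. Expanding the product shows that $X_l-E_l$ is a fixed linear function of $x_l(\mathbf X)$.

Let $\mathcal F$ be generated by the pilot sample and all these pairs, and mark oracle quantities by $\circ$. Given $\mathcal F$, the vector $z^{(l)\circ}$ is spherical normal with mean in the fixed space $S_l^\circ$. The correlation matrix of these vectors across $l$ has norm at most $C\kappa_1\kappa_2$.

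Let $I_l=1\{|X^\circ_{0,l}|\ge br_l^\circ\}$, and let $\Pi_l^\circ$ be the $l$th summand of $V^\circ$. The variable $I_l$ indicates rejection by the $t$-test after the signal is removed, so unconditionally $\mathbb EI_l=t$. By (4), $I_l-\Pi_l^\circ$ has conditional mean zero and conditional variance at most $\mathbb E(I_l\mid\mathcal F)$. With Lemma 1, this gives

$$
\mathbb E\Big[1_{\mathcal E}\Big\{\sum_l(I_l-\Pi_l^\circ)\Big\}^2\Big]\le C\kappa_1\kappa_2Nt,\qquad\mathbb E(1_{\mathcal E}\Pi_l^\circ)\le t . \tag{16}
$$

Finally, $\sum_lI_l-V(t)$ is nonnegative with mean $st$. ∎

**Proof of Theorem 2:**

Put $L=\sqrt{\log N}$, so that $\nu\ge L^4$. On $\mathcal E$, the covariance of $(X_{1,l},x_l(\mathbf X_1))$ is, up to ordering, the Kronecker product of two well-conditioned covariances from Step 2 above. Gaussian and Wishart tail bounds, with a union bound, show that the following hold for all $l$ with probability tending to one:

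- $|X^\circ_{0,l}|\le2L$ and $\|x_l(\mathbf X_0^\circ)\|\le CL$.
- The sum of the outer products of $(X_{a,l},x_l(\mathbf X_a))$ over $1\le a\le\nu_1$ has its eigenvalues in $[c\nu,C\nu]$.

Work on this event. Clipping leaves the null entries unchanged, and $|\overline X_{0,l}-X^\circ_{0,l}|\le4L$ at the other entries. Let $s_{i\cdot}$ and $s_{\cdot j}$ count the false nulls in row $i$ and column $j$. Define the deterministic numbers

$$
\delta_l=L\Big(\frac{s_{i\cdot}}q+\frac{s_{\cdot j}}p+\frac sN\Big)+\frac{1\{\mu_l\ne0\}}L .
$$

They satisfy $L\delta_l\le C$ and $\sum_lL\delta_l=3sL^2+s$.

Fix $l$, and abbreviate $z=\overline X_{0,l}$ and $x=x_l(\overline{\mathbf X}_0)$. By (15), $\|x-x^\circ\|\le C\delta_l$. Also, $|z-z^\circ|\le4L^2\delta_l$.

Consider least squares on rows $1,\dots,\nu_1$, with Gram matrix $A$, coefficient $\beta$ and residual sum of squares $\mathrm{RSS}$. These quantities are common to the oracle and feasible versions. They satisfy $A\succeq c\nu I$, $\|\beta\|\le C$ and $\mathrm{RSS}\asymp\nu$. With $\chi=x^TA^{-1}x$ and $e=z-\beta^Tx$, the formulas for adding one observation give

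$$
\alpha=\beta^Tx+\frac{\chi e}{1+\chi},\qquad\varrho^2=\frac{\mathrm{RSS}}{1+\chi}+\frac{e^2}{(1+\chi)^2}.
$$

In both versions, $\chi\le CL^{-2}$, $|e|+|\alpha|\le CL$ and $\varrho^2\asymp r_l^2\asymp\nu$. Moreover, $|\chi-\chi^\circ|\le C\delta_lL^{-3}$ and $|e-e^\circ|\le CL^2\delta_l$. Consequently,

$$
|\alpha-\alpha^\circ|\le C\delta_l,\qquad|\varrho/\varrho^\circ-1|+|r_l/r_l^\circ-1|\le C\delta_l/L .
$$

By (6), $b\le CL/\sqrt\nu$. The arguments $(br_l\pm\alpha)/\varrho$ of $H_d$, where now $d=\nu_1+1-k$, thus have magnitude at most $CL/\sqrt\nu=o(1)$. They differ from their oracle values by at most $C\delta_l/\sqrt\nu$.

On this range, Lemma 2 gives $\varphi_d/H_d\le CL\sqrt\nu$. The $l$th summand $\Pi_l$ of $\widehat V_2$ therefore satisfies $|\log(\Pi_l/\Pi_l^\circ)|\le CL\delta_l\le C$. By (16),

$$
|\widehat V_2(t)-V^\circ(t)|\le C\sum_lL\delta_l\Pi_l^\circ=O_p(st\log N).
$$

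Proposition 2 completes the proof. ∎

**Proof of Theorem 3:**

*Step 1: the models.* Let $\Sigma(p,k,j)$ be the $p\times p$ block diagonal correlation matrix consisting of:

- $k$ blocks of size $\lfloor p/(2k)\rfloor$ with off-diagonal entries $1/2$;
- $\lfloor p/(2j)\rfloor$ all-ones blocks of size $j$;
- an identity block on the remaining coordinates.

For $p\ge2k$ it belongs to $\mathcal K_p(k,1/(8k),j)$.

In (a), assume $q\le p$, and take $\Sigma_1=\Sigma(p,h,\lfloor\kappa/q\rfloor)$ and $\Sigma_2=\mathbf 1\mathbf 1^T$. In (b), take $\Sigma_1=\Sigma(p,k_1,\lfloor\kappa_1\rfloor)$ and $\Sigma_2=\Sigma(q,k_2,\lfloor\kappa_2\rfloor)$, with unit variances.

In either case the array contains $B$ blocks of $\kappa'$ perfectly correlated entries, where $\kappa/4\le\kappa'\le\kappa$ and $N/16\le B\kappa'\le N$. These blocks are independent of each other and of the remaining entries. We keep means and variances constant within each block, and make the remaining entries null.

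Label each block non-null independently with probability $\lambda=s/(2N)$. Since $B\lambda\to\infty$, there are at most $s$ false nulls with probability tending to one. For the row constraint in (b), use $\mathbb P(\mathrm{Bin}\ge x)\le2^{-x}$, valid when $x$ is at least six times the mean, with $x=3q/(\lfloor\kappa_2\rfloor\log N)\ge3\log N$. A union bound over rows, and the same argument for columns, show that the prior gives probability $1-o(1)$ to the stated class.

*Step 2: overlap in one block.* Write the $t$-statistic of a block as $T=\xi/\varsigma$, where $\xi$ is normal with unit variance and $\varsigma\sim\chi_\nu/\sqrt\nu$. The density of $\varsigma$ is at least $c\sqrt\nu$ on $[1,1+\nu^{-1/2}]$. Let $z$ be the critical value, so that $1-b^2=(1+z^2/\nu)^{-1}$, and give the non-null blocks noncentrality $z$.

Let $P_0,P_1$ be the null and non-null laws of the informative data in a block. We find a subset $\mathcal A$ of the rejection region such that

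$$
P_0(\mathcal A)\ge ct,\qquad dP_1/dP_0\ge c(1-b^2)^{-\nu/2}\ \text{ on }\mathcal A . \tag{17}
$$

In (a), the block variances can be chosen freely through $\mathbf U$. Give their logarithms independent uniform priors on $[-D,D]$, and give the pooled block means independent diffuse normal priors. For fixed $N$, let the variance of the latter priors, and then $D$, tend to infinity. The pooled sample mean, the direction of $y_{1:\nu}$ and $\log\|y_{1:\nu}\|$ become independent of the label and $T$, up to an arbitrarily small error in total variation. We may therefore take $T$ as the data of the block.

Let $\mathcal A=\{T\ge z\}$, which has null probability $t/2$. With $\phi$ the standard normal density, the non-null density of $T$ at $z$ is

$$
\mathbb E\big[\varsigma\,\phi(z\varsigma-z)\big]\ge c\,\mathbb P\{1\le\varsigma\le1+(\nu+z^2)^{-1/2}\}\ge c(1-b^2)^{1/2}.
$$

The null density at $z$ is at most $C(1-b^2)^{(\nu+1)/2}$. The likelihood ratio of the noncentral $t$ law is increasing, so (17) follows.

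In (b), set the pooled means to zero and let $\mathcal A=\{\xi\ge z\varsigma,\ \varsigma\ge1\}$. On $\mathcal A$, the likelihood ratio is $e^{z\xi-z^2/2}\ge e^{z^2/2}\ge(1-b^2)^{-\nu/2}$. By (6), $b\to0$ and $z^4\le C\nu$. Hence

$$
P_0(\mathcal A)\ge c\,P_0(\xi\ge z+z\nu^{-1/2})\ge\frac{ce^{-z^2/2}}{1+z}\ge\frac{c(1-b^2)^{\nu/2}}{1+b\sqrt\nu}\ge ct ,
$$

which proves (17).

*Step 3: the term $\sqrt{\kappa Nt}$.* By (6), (17) and the lower bound on $s$, we have $\lambda\,dP_1\ge c\,dP_0$ on $\mathcal A$. The measures $(1-\lambda)P_0$ and $\lambda P_1$ thus have a common part of mass at least $ct$ inside the rejection region.

We may therefore generate each block so that, with probability at least $ct$, it is *ambiguous*: its data are drawn from the normalized common part, and its label is an independent fair coin. Since $Bt\to\infty$, the number $J$ of ambiguous blocks is at least $cBt$ with probability tending to one.

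Reveal the data, the set of ambiguous blocks and all other labels. Then $V(t)$ equals a known number plus $\kappa'\,\mathrm{Bin}(J,1/2)$. For large $J$, this binomial law gives mass at most $1/2$ to every interval of length $\sqrt J/4$. So every estimator errs by at least $\kappa'\sqrt J/8\ge c\sqrt{\kappa Nt}$ with probability at least $1/2-o(1)$.

*Step 4: the term $st$.* We may assume $st\ge\sqrt{\kappa Nt}$, so that $B\lambda t\to\infty$. Keep the random labels, take unit variances, and let the noncentrality tend to zero with $N$ fixed. The joint law of labels and data converges in total variation to one in which they are independent and the data follow the global null.

Under this limiting law, $R-V$ is distributed as $\kappa'\,\mathrm{Bin}(B,\lambda t)$, and it is at least $st/64$ with probability tending to one. On that event, either $|\widehat V-R|\ge st/128$ or $|\widehat V-V|\ge st/128$. The first is the error under the global null, where every rejection is false. The second is the error under the prior. One of the two has probability at least $1/2-o(1)$. Combining this with Step 3 proves the theorem. ∎
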